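# The exact worst-case rate of the Anderson accelerated iteratively reweighted ℓ₁ algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anderson accelerated iteratively reweighted ℓ₁ algorithm (AAIRL1) mixes its iterates but not its smoothing parameter, which is multiplied by $\mu$ at each step. We determine what this costs for $\ell_p$ regularization. Near every nondegenerate sparse minimizer, and for every memory, AAIRL1 can stall forever at a nonstationary point. It can also stay arbitrarily close to the minimizer for a prescribed time and then jump a prescribed distance. For the version guarded by a Zhang–Hager test with weight $\eta$, we prove that the worst-case rate at a nondegenerate global minimizer is exactly $\max\{\gamma,\sqrt\eta,\mu^{p/2}\}$, where $\gamma$ is the local contraction factor. The unaccelerated algorithm has rate $\max\{\gamma,\mu\}$. The upper bound needs no assumption on the mixing coefficients. The jumps and the lower bound hold for every memory up to the support size, apart from countably many $\mu$ when the memory is even.

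## 1 Introduction

This paper concerns the nonconvex sparse optimization problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n|x_i|^p, \tag{P}$$

where $f$ is smooth, $\lambda>0$ and $0<p<1$. The iteratively reweighted ℓ₁ algorithm (IRL1) replaces $|x_i|^p$ by $(|x_i|+\epsilon_i)^p$, minimizes a weighted ℓ₁ model, and drives $\epsilon$ to zero [1, 2].

Li [3] combined IRL1 with Anderson acceleration [4]. The local convergence theorem in [3] assumes that the mixing coefficients stay bounded, and the paper notes that no proof of this is known. The same assumption appears in the general theory of Toth and Kelley [5], in its extension to inexact evaluations [6], and in the later active manifold theory [7]. Li also introduced Guard AAIRL1, which screens each step with the nonmonotone test of Zhang and Hager [8]. Its convergence theorem concerns cluster points and gives no rate.

These algorithms have an unusual feature. The stored residuals belong to different values of $\epsilon$, and hence to maps with different fixed points. The least-squares problem cannot tell a change in $x$ from a change in $\epsilon$. We ask: *what does the unmixed smoothing parameter do to local convergence, and how much does the guard repair?*

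The closest results concern a fixed map. For memory $m\ge2$, Lerman and Zhang [9] construct a scalar map on which some choices among nonunique least-squares solutions diverge from nearby starts. Quartz, Liu and De Sterck [10] construct contractions with a divergent orbit and unique solutions, again for $m\ge2$. For $m=1$ they prove local convergence without a coefficient assumption, under a condition satisfied by every symmetric Jacobian with spectrum in $(0,1)$.

Rates for nonmonotone safeguarded Anderson methods are known with adaptive regularization [11] or with bounded coefficients [12]. Qian et al. [13] prove linear convergence of Zhang–Hager type methods under a Kurdyka–Łojasiewicz condition. Their framework requires a relative error condition, which the guard does not test.

### 1.1 Main contributions

1. At every nondegenerate sparse minimizer, and for every $m$ and $\mu$, AAIRL1 fails to be locally convergent (Theorem 1). Hence the coefficient assumption of [3] can be neither proved nor dropped. Unlike [9, 10], this needs no specially constructed objective and includes $m=1$.

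2. AAIRL1 can jump any distance at any sufficiently late iteration, although all its subproblems have unique solutions (Theorem 2).

3. Guard AAIRL1 has local rate at most $\max\{\gamma,\sqrt\eta,\mu^{p/2}\}$, whatever its coefficients are (Theorem 3). This rate is exact instance by instance (Theorem 4). The worst-case number of iterations per digit can therefore be $2/p$ times that of IRL1, even with a monotone guard.

### 1.2 Notation and preliminaries

Norms are Euclidean unless marked otherwise. The letters $c,C$ denote positive constants that may change from line to line. Fix $x^*$ and put
$$F^*=F(x^*),\qquad \mathcal I^*=\{i:x_i^*\ne0\},\qquad \mathcal A^*=\{i:x_i^*=0\},\qquad s=|\mathcal I^*|.$$
After changing signs of coordinates, we may assume $x^*\ge0$. The following assumption holds throughout.

**Assumption 1.**

(i) $\nabla f$ is $L_f$-Lipschitz, $f$ is $C^2$ near $x^*$, and the step parameter satisfies $L\ge L_f$.

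(ii) $\mathcal I^*$ and $\mathcal A^*$ are nonempty. The restriction of $F$ to the coordinates $\mathcal I^*$ has zero gradient and positive definite Hessian at $x^*$.

Let $G$ be this Hessian divided by $L$. Put $A=I-G$ and $\gamma=\|A\|$. The regularizer has negative second derivative on the support, so $0\prec A\prec I$.

**The IRL1 map.** With $\omega_i=p(|x_i|+\epsilon_i)^{p-1}$, define
$$H(x,\epsilon)=\arg\min_y\Big\{\nabla f(x)^Ty+\tfrac L2\|y-x\|^2+\lambda\sum_i\omega_i|y_i|\Big\},\qquad r(x,\epsilon)=H(x,\epsilon)-x.$$
Fix $\mu\in(0,1)$ and $\epsilon^0\in\mathbb R^n_{++}$. Write $\epsilon^k=\mu^k\epsilon^0$, $H^k=H(x^k,\epsilon^k)$ and $r^k=r(x^k,\epsilon^k)$. IRL1 sets $x^{k+1}=H^k$. Majorization and strong convexity of the model give
$$F(H^k,\epsilon^{k+1})\le F(x^k,\epsilon^k)-\tfrac L2\|r^k\|^2. \tag{1}$$

**Anderson acceleration.** Let $m\ge1$ and $m_k=\min(m,k)$. With sums over the window $k-m_k\le j\le k$, define
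$$\alpha^k\in\arg\min_{\sum\alpha_j=1}\Big\|\sum\alpha_jr^j\Big\|,\qquad x_{AA}^{k+1}=\sum\alpha_j^kH^j. \tag{2}$$
AAIRL1 sets $x^{k+1}=x_{AA}^{k+1}$.

**The guard.** Fix $\beta>0$ and $\eta\in[0,1)$. Define
$$J^k=\sum_{j=0}^k\eta^j,\qquad E^k=\frac1{J^k}\sum_{j=0}^k\eta^{k-j}F(x^j,\epsilon^j),\qquad \chi(x,\epsilon)=\max_i\operatorname{dist}\big(-\nabla_if(x),\lambda\omega_i\partial|x_i|\big).$$
The formula for $\chi$ in [3] omits $\lambda$, which is needed for $\chi$ to measure stationarity. Guard AAIRL1 accepts $x_{AA}^{k+1}$ if
$$F(x_{AA}^{k+1},\epsilon^{k+1})\le E^k-\beta\chi(x^k,\epsilon^k), \tag{3}$$
and otherwise takes $H^k$. By (1), (3) and induction,
$$F(x^{k+1},\epsilon^{k+1})\le E^{k+1}\le E^k. \tag{4}$$

## 2 Anderson accelerated IRL1 without the guard

### 2.1 Local property of $H$

Call $x$ *reduced* if $x_{\mathcal A^*}=0$. We identify reduced vectors with $\mathbb R^s$. The first lemma is a quantitative form of the sign stability in [2, 3].

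**Lemma 1.** *There is $\rho_0>0$ such that the following hold when $a:=\|x-x^*\|\le\rho_0$ and $\epsilon\in(0,\rho_0]^n$. The point $H(x,\epsilon)$ is reduced, and*
$$r_i(x,\epsilon)=-\tfrac1L\big(\nabla_if(x)+\lambda p(x_i+\epsilon_i)^{p-1}\big),\qquad i\in\mathcal I^*. \tag{5}$$
*If $x$ is reduced, then $\chi(x,\epsilon)=L\|r(x,\epsilon)\|_\infty$ and*
$$ca^2\le F(x,\epsilon)-F^*\le C(a^2+\|\epsilon\|^p), \tag{6}$$
$$\|H(x,\epsilon)-x^*-A(x-x^*)\|\le\varpi(a)\,a+C\|\epsilon_{\mathcal I^*}\|. \tag{7}$$
*Here $\varpi(a)\to0$ as $a\to0$, and $\varpi\le\frac12\min\{\lambda_{\min}(A),\lambda_{\min}(G)\}$. In particular, $a\le C(\|r(x,\epsilon)\|+\|\epsilon\|)$.*

*Proof.* The map $H$ soft-thresholds $x-\nabla f(x)/L$ at the levels $\lambda\omega_i/L$. On $\mathcal A^*$ we have $\omega_i\ge p(2\rho_0)^{p-1}$, so the level exceeds $|x_i|+|\nabla_if(x)|/L$ for small $\rho_0$. Thus $H_i=0$, and this coordinate contributes nothing to $\chi$ when $x_i=0$.

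On $\mathcal I^*$, the sum of $x_i$ and the right side of (5) is close to $x_i^*>0$. It is therefore the thresholded value. The estimates follow from Taylor's formula and $0\prec A\prec I$. ∎

Formula (5) extends $r$ to a $C^1$ map near $(x^*,0)\in\mathbb R^s\times\mathbb R^s$, with $\partial_xr(x^*,0)=-G$.

### 2.2 Convergence to nonstationary points

**Theorem 1.** *Let $m\ge1$ and $\mu\in(0,1)$. Every neighborhood of $(x^*,0)$ contains a pair $(x^0,\epsilon^0)$ such that $x^0$ is not stationary for (P), while AAIRL1 gives $x^k=x^0$ for all $k$. On this run $\|\alpha^k\|_1\ge c\mu^{-k}$. If $m\le s$, every subproblem has a unique solution.*

*Proof.* Let $q=\min(m,s)$. Choose small numbers $h_i>0$, $i\in\mathcal I^*$, taking exactly $q$ distinct values $\bar h_1,\dots,\bar h_q$. The implicit function theorem gives a reduced $x^0$ near $x^*$ with $r(x^0,\epsilon^0)=0$, where $\epsilon_i^0=h_ix_i^0$ on $\mathcal I^*$. Take any small positive entries on $\mathcal A^*$. By (5),
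$$r_i(x^0,t\epsilon^0)=-\tfrac{\lambda p}L(x_i^0)^{p-1}\big[(1+th_i)^{p-1}-(1+h_i)^{p-1}\big].$$
This curve lies in a $q$-dimensional linear space $V$. It is nonzero at $t=0$, so $x^0$ is not stationary.

For $a>0$, a nontrivial combination of the $q$ functions $(1+t\bar h_l)^{-a}$ has at most $q-1$ positive zeros. This is the classical Rolle argument: multiply by $(1+t\bar h_q)^a$, differentiate, and use induction on $q$ with $a+1$ in place of $a$.

If $q+1$ points of the curve lay in an affine hyperplane of $V$, Rolle's theorem would give $q$ zeros of such a combination with $a=2-p$. Hence any $q+1$ of them are affinely independent, and their affine hull is $V$.

Suppose $x^0=\dots=x^k$. The optimal value in (2) is zero: for $k\le m$ because $r^0=0$, and for $k>m$ by the previous paragraph. Thus $x^{k+1}=\sum\alpha_j^k(x^0+r^j)=x^0$. Affine independence gives uniqueness when $m\le s$. Finally,
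$$0<\|r(x^0,0)\|=\Big\|\sum\alpha_j^k\big(r(x^0,0)-r^j\big)\Big\|\le C\mu^k\|\alpha^k\|_1.\qquad∎$$

### 2.3 A limiting recursion

We next study runs that start very close to a stall. Let $m\le s$. Fix $v\in\mathbb R^s_{++}$ such that the ratios $v_i/x_i^*$ take at least $m$ distinct values. Define
$$(g_l)_i=-\frac{\lambda p}L\binom{p-1}l(x_i^*)^{p-1}\Big(\frac{v_i}{x_i^*}\Big)^l,\qquad 1\le l\le m.$$
These vectors are independent by the Vandermonde determinant. Let $P$ be the orthogonal projector onto $W=\{g_1,\dots,g_{m-1}\}^\perp$. Put $g=Pg_m\ne0$ and $\hat A=PA|_W$. Then $\hat A$ is symmetric with spectrum in $(0,1)$. None of these objects depends on $\mu$.

Put $t_j=\mu^j$. For a sequence $(z^j)$, let $p_k$ be the polynomial of degree at most $m_k$ with $p_k(t_j)=z^j$ on the window of step $k$. Write $[z]_l^k$ for its coefficient of $(t-1)^l$. The proof of Theorem 2 will lead to the following recursion in $W$:
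$$z^0=\zeta,\qquad z^1=\dots=z^m=\hat A\zeta,\qquad z^{k+1}=B(N_k)[z]_0^k\quad(k\ge m), \tag{8}$$
$$N_k=g-[z]_m^k,\qquad B(N)=\frac{gN^T}{\|N\|^2}+\hat A\Big(I-\frac{NN^T}{\|N\|^2}\Big).$$
Our aim is to make $N_k$ vanish at a prescribed step. Let $S$ be the backward shift, $Sd_k=d_{k-1}$, and set
$$c_k=\prod_{j=k-m+1}^k\frac{1-t_j}{t_{k+1}-t_j},\qquad k\ge m.$$

**Lemma 2.** *Fix $\nu>0$. Let $(d_1,\dots,d_{m+1})$ be $(1,0,\dots,0,-1)$ or $(1,0,\dots,0,0)$, and let*
$$d_{k+2}=\nu c_k\prod_{i=1}^m(1-\mu^iS)\,d_{k+1},\qquad k\ge m. \tag{9}$$
*Then $|d_k|^{1/k}\to\infty$ for every $\mu\in(0,1)$ if $m$ is odd, and for all but countably many $\mu$ if $m$ is even.*

*Proof.* Write the product as $\sum_{i=0}^m(-1)^ie_iS^i$, where $e_0=1$ and $e_i>0$. The number $c_k$ has sign $(-1)^m$, and $|c_k|\to\infty$.

For odd $m$, put $\tilde d_k=(-1)^{k-1}d_k$. Its initial values are nonnegative, $\tilde d_1=1$, and
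$$\tilde d_{k+2}=\nu|c_k|\sum_{i=0}^me_i\tilde d_{k+1-i}.$$
Hence $\tilde d_{m+2}>0$ and $\tilde d_{k+2}\ge\nu|c_k|\tilde d_{k+1}$, which proves the claim.

For even $m$, allow complex $\mu$ with $0<|\mu|<1$. Put $w_k=d_k/\prod_{j=m}^{k-2}(\nu c_j)$, with empty products equal to one. For $k\ge m+1$,
$$|w_{k+2}-w_{k+1}|\le\delta_k\max_{1\le i\le m}|w_{k+1-i}|,\qquad \delta_k=\sum_{i=1}^m|e_i|\prod_{j=\max(m,k-i)}^{k-1}|\nu c_j|^{-1}.$$
We have $|c_j|^{-1}\le(2/(1-|\mu|))^m|\mu|^j$. So $\sum_k\delta_k$ converges locally uniformly and tends to zero with $\mu$. It follows that $w_k$ converges locally uniformly to a holomorphic function $w_\infty(\mu)$.

Now $w_{m+2}=d_{m+1}+e_m$. For either set of data and small $\mu>0$, this gives $0<\max_{2\le j\le m+2}|w_j|\le2|w_{m+2}|$. Therefore
$$|w_\infty-w_{m+2}|\le2|w_{m+2}|\Big(\prod_k(1+\delta_k)-1\Big)<|w_{m+2}|.$$
Thus $w_\infty$ is not identically zero, and it has at most countably many zeros. The claim holds wherever $w_\infty\ne0$. ∎

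**Assumption 2.** We have $m\le s$. If $m$ is even, $\mu$ avoids the countable exceptional sets of Lemma 2 for $\nu=1$ and for each eigenvalue $\nu$ of the compression of $\hat A$ to $W\cap g^\perp$.

**Lemma 3.** *Let Assumption 2 hold. For every sufficiently large $k$ there is $\bar\zeta\in W$ at which (8) satisfies*
$$N_j\ne0\ \ (m\le j<k),\qquad N_k=0,\qquad [z]_0^k\ne0,$$
*and $\partial_\zeta N_k$ is invertible.*

*Proof.* We use an invariant cone and a graph transform, as in the construction of unstable manifolds.

*Step 1: every nonzero linearized solution grows superexponentially.* Put $B=B(g)$. It fixes $g$ and agrees with $\hat A$ on $g^\perp$, so it is block triangular and invertible. The linearization of (8) at $\zeta=0$ has the same initial values and satisfies $z^{k+1}=Bp_k(1)$ for $k\ge m$.

The polynomial $p_{k+1}-p_k$ vanishes at $t_{k-m+1},\dots,t_k$. The operator $\prod_{i=0}^m(1-\mu^iS)$ annihilates polynomials of degree at most $m$ in $t_j$. Hence
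$$p_{k+1}(1)-p_k(1)=c_k\big(z^{k+1}-p_k(t_{k+1})\big)=c_k\prod_{i=0}^m(1-\mu^iS)z^{k+1}.$$
The differences $d^k=z^k-z^{k-1}$ therefore satisfy (9) with $B$ in place of $\nu$. Since $p_m(1)=z^0$, their initial values are
$$d^1=(\hat A-I)\zeta,\qquad d^j=0\ \ (2\le j\le m),\qquad d^{m+1}=(B-\hat A)\zeta.$$

If $g^T\zeta\ne0$, take $\psi=(I-\hat A)^{-1}g$. The identity $I-B=(I-\hat A)(I-gg^T/\|g\|^2)$ gives $\psi^TB=\psi^T$. Also $\psi^Td^1=-g^T\zeta=-\psi^Td^{m+1}$.

If $g^T\zeta=0$ and $\zeta\ne0$, take an eigenvector $\psi\perp g$ of the compression, with eigenvalue $\nu$ and $\psi^T\zeta\ne0$. Then $\psi^TB=\nu\psi^T$, $d^{m+1}=0$, and $\psi^Td^1=(\nu-1)\psi^T\zeta\ne0$.

In both cases Lemma 2 applies to a nonzero multiple of $\psi^Td^k$. So $(z^k)$ has no exponential bound.

*Step 2: the newest term dominates.* Let $\pi_k=\prod_{j=k-m}^{k-1}(t_k-t_j)^{-1}$, so that $|\pi_k|\to\infty$. The coefficient $[z]_m^k$ is a divided difference, namely
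$$[z]_m^k=\pi_k\prod_{i=0}^{m-1}(1-\mu^iS)z^k.$$
To obtain the weight of $z^j$ in $[z]_0^k$, multiply its weight here by $\prod_{i\ne j}(1-t_i)$, taken over the window. These factors lie in $[0,1]$ and tend to one.

Let $\kappa$ be the least singular value of $B$. Fix $\delta>0$ such that $\delta':=(2^m+1)\delta$ satisfies $\delta'\|B\|\le\kappa/4$. In particular $\delta'\le1/4$. There is $k_0$ such that for $k\ge k_0$ we have $\kappa\delta|\pi_k|>2$ and, for every sequence,
$$\big\|[z]_l^k-\pi_kz^k\big\|\le|\pi_k|\Big(\delta\|z^k\|+2^m\max_{1\le i\le m}\|z^{k-i}\|\Big),\qquad l\in\{0,m\}. \tag{10}$$

Suppose a linearized solution satisfies
$$\max_{1\le i\le m}\|z^{k-i}\|<\delta\|z^k\| \tag{11}$$
at some $k\ge k_0$. Then $\|z^{k+1}\|\ge\frac34\kappa|\pi_k|\|z^k\|>\|z^k\|/\delta$, so (11) persists. A solution that never satisfies (11) after $k_0$ is exponentially bounded, and hence is zero by Step 1. By compactness of the unit sphere, there is one $k_1\ge k_0$ at which (11) holds for every $\zeta\ne0$.

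*Step 3: the nonlinear recursion.* Say that step $k$ is *controlled with radius $R$* if there is a $C^1$ map $w\mapsto\zeta$ on $\{w\in W:\|w\|<R\}$, sending $0$ to $0$, along which (8) is defined up to $z^k$ and
$$\pi_kz^k=w,\qquad \|\partial_w(\pi_kz^{k-i})\|\le\delta\quad(1\le i\le m).$$
By (11) and the inverse function theorem, step $k_1$ is controlled with some positive radius.

Suppose step $k\ge k_1$ is controlled with radius $R$. Applying (10) to derivatives gives
$$\|\partial_w[z]_l^k-I\|\le\delta',\qquad l\in\{0,m\}. \tag{12}$$
In particular $\|[z]_l^k\|\le\frac54\|w\|$. Hence there is $R_0>0$, independent of $k$, such that on the ball of radius $R'=\min(R,R_0)$ we have $N_k\ne0$ and
$$\|\partial_wz^{k+1}-B\|\le\delta'\|B\|+C\|w\|\le\kappa/2.$$
So $w\mapsto z^{k+1}$ has a $C^1$ inverse on the ball of radius $\kappa R'/2$, with derivative of norm at most $2/\kappa$. As functions of $z^{k+1}$, the terms $z^{k+1-m},\dots,z^k$ have derivatives of norm at most $2/(\kappa|\pi_k|)<\delta$. Thus step $k+1$ is controlled with radius $\frac\kappa2|\pi_{k+1}|\min(R,R_0)$.

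These radii tend to infinity. Once the radius exceeds $2\|g\|$, (12) shows that $[z]_m^k=g$ at some $w\ne0$, with invertible derivative. At that point $\|[z]_0^k\|\ge\frac34\|w\|>0$. Finally, $\partial_w\zeta$ is invertible because $\pi_kz^k=w$. ∎

### 2.4 Jumps at a prescribed iteration

**Theorem 2.** *Let Assumption 2 hold, and let $k$ be as in Lemma 3. Fix any $0<\delta<D$ and any entries $\epsilon_i^0\in(0,\rho_0]$ on $\mathcal A^*$. There are a reduced $x^0$ and entries $\epsilon_i^0\in(0,\delta)$ on $\mathcal I^*$ such that AAIRL1 satisfies*
$$\|x^j-x^*\|<\delta\quad(0\le j\le k),\qquad \|x^{k+1}-x^*\|=D.$$
*At each of the steps $0,\dots,k$, the residuals in the window are affinely independent.*

*Proof.* *Step 1: rescaling.* Take $\epsilon^0_{\mathcal I^*}=hv$, and let $x_h\to x^*$ solve $r(x_h,hv)=0$. We keep $k$ fixed and let $h\downarrow0$. By (5), for $t\in[0,1]$,
$$r(x_h+h^my,\,htv)=\sum_{l=1}^mh^l(t-1)^lg_l(h)-h^m\big(Gy+o(1)\big). \tag{13}$$
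Here $g_l(h)\to g_l$, and $o(1)$ tends to zero in $C^1$ on bounded sets of $y$.

Write $x^j=x_h+h^my^j$. At step $j$, parametrize the weights by their moments
$$\sum_i\alpha_i(t_i-1)^l=h^{m-l}\xi_l,\qquad 1\le l\le m_j.$$
This is a bijection between weights of sum one and vectors $\xi$. Dropping the step index from brackets, (2) becomes
$$\min_\xi\|u\|,\quad u=b_0+\sum_l\xi_lb_l,\qquad y^{j+1}=[y]_0+\sum_lh^{m-l}\xi_l[y]_l+u, \tag{14}$$
where $b_0=h^{-m}[r]_0$ and $b_l=h^{-l}[r]_l$. By (13), the vectors that occur satisfy
$$b_0=-G[y]_0+o(1),\qquad b_l=g_l+o(1)\ \ (1\le l<m),\qquad b_m=g_m-G[y]_m+o(1).$$
For $j\ge m$ this holds because interpolation reproduces the polynomial in (13). For $j<m$, the terms of degree above $j$ contribute $O(h^{j+1})$ to $[r]_l$. They contribute nothing to $[r]_0$, because $t_0=1$ is a node.

*Step 2: the limit.* Start from $y^0=G^{-1}\zeta$ with $\zeta\in W$, and put $z^j=\lim_{h\to0}PGy^j$. For $j<m$, the vector $\zeta$ is orthogonal to $g_1,\dots,g_j$. Hence $u\to-\zeta$ and $z^{j+1}=\hat A\zeta$.

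For $j\ge m$, the limiting columns $b_1,\dots,b_m$ are independent exactly when $N_j\ne0$. In that case the limits satisfy
$$\xi_m=\frac{N_j^T[z]_0}{\|N_j\|^2},\qquad u=\xi_mN_j-[z]_0,$$
$$z^{j+1}=[z]_0+\xi_m[z]_m+(I-\hat A)u=\xi_mg-\hat Au.$$
This is (8). Full-rank least-squares solutions depend smoothly on their data. By induction, $y^0,\dots,y^k$ therefore converge in $C^1$, as functions of $\zeta$, on a fixed neighborhood of the point $\bar\zeta$ of Lemma 3. For small $h$, all windows before step $k$ are affinely independent.

*Step 3: the jump.* At step $k$, let $P_h$ project onto $\{b_1,\dots,b_{m-1}\}^\perp$. Near $\bar\zeta$ we have, in $C^1$,
$$P_h\to P,\qquad N^h:=P_hb_m\to N_k,\qquad U^h:=-P_hb_0\to[z]_0^k.$$
Let $U\ne0$ be the value of $[z]_0^k$ at $\bar\zeta$. Since $\partial_\zeta N_k(\bar\zeta)$ is invertible, there is $\vartheta_0>0$ such that, for all small $h$, a continuous curve $\zeta(\vartheta)$ satisfies
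$$PN^h=\vartheta U,\qquad \|\zeta(\vartheta)-\bar\zeta\|\le C\vartheta+o(1),\qquad 0\le\vartheta\le\vartheta_0.$$
From $\|N^h-PN^h\|\le\|P_h-P\|\|N^h\|$ we get $N^h=\vartheta(U+o(1))$, uniformly in $\vartheta$. So the last window is affinely independent for $\vartheta>0$. After reducing $\vartheta_0$ and $h$,
$$\xi_m=\frac{(N^h)^TU^h}{\|N^h\|^2}\in\Big[\frac1{2\vartheta},\frac2\vartheta\Big].$$

Along the curve, $\|u\|\le\|b_0\|\le C$ and $|\xi_l|\le C(1+|\xi_m|)$. Also $\|[y]_m\|\ge c$, since $PG[y]_m$ is close to $g$. By (14),
$$y^{k+1}=\xi_m\big([y]_m+O(h)\big)+O(1).$$

Fix $h$ small enough. Then $x^0,\dots,x^k$ lie within $\delta$ of $x^*$ along the whole curve, and so does $x^{k+1}$ at $\vartheta=\vartheta_0$. As $\vartheta\downarrow0$, $\|x^{k+1}\|\to\infty$. The intermediate value theorem completes the proof. ∎

## 3 The exact rate of Guard AAIRL1

Fix $0<\rho\le\rho_0$. Call a run *local up to time $k$* if $\epsilon^0\in(0,\rho]^n$ and $\|x^j-x^*\|\le\rho$ for all $j\le k$. Define the worst-case error
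$$\operatorname{err}_k=\sup\big\{\|x^k-x^*\|:\ \text{the run is local up to time }k\big\}.$$
If $x^*$ is the unique global minimizer and $F$ has bounded level sets, then (4) makes every guarded run that starts near $(x^*,0)$ local for all time.

### 3.1 Linear convergence without a coefficient bound

An accepted step may be long. However, (3) contains $\chi$ to the first power, so no further step can be accepted until the error has become much smaller. The proof rests on this delay.

**Theorem 3.** *Let $m\ge1$ and $\max\{\gamma^2,\eta,\mu^p\}<q<1$. There is $C$ such that, for every $k$, every run of Guard AAIRL1 that is local up to time $k$ satisfies*
$$E^k-F^*\le Cq^k,\qquad \|x^k-x^*\|^2\le Cq^k.$$
*This remains true for arbitrary mixing weights of sum one.*

*Proof.* We consider only indices up to which the run is local. All constants and thresholds are independent of the run. Put
$$a_j=\|x^j-x^*\|,\quad \varphi_j=F(x^j,\epsilon^j)-F^*,\quad \Delta_j=E^j-F^*,\quad V_j=\Delta_j+\mu^{pj}.$$
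For $j\ge1$, the iterate $x^j$ is reduced, so $ca_j^2\le\varphi_j\le\Delta_j$. The sequences $\Delta_j$ and $V_j$ are nonincreasing. Since $J^j\ge J^i\ge1$ for $j\ge i$,
$$\Delta_j\le\eta^{j-i}\Delta_i+\sum_{l=i+1}^j\eta^{j-l}\varphi_l. \tag{15}$$

*Step 1: uniform convergence.* By (1), (3) and boundedness of $r^j$, for $j\ge1$,
$$\Delta_j-\Delta_{j+1}=\frac{\Delta_j-\varphi_{j+1}}{J^{j+1}}\ge(1-\eta)\min\Big\{\beta L\|r^j\|_\infty,\ \tfrac L2\|r^j\|^2\Big\}\ge c\|r^j\|^2.$$
Lemma 1 gives $\varphi_j\le C(\|r^j\|^2+\mu^{pj})$. Hence $\sum_j\varphi_j\le C$, and then $\sum_j\Delta_j\le C$ by (15). Monotonicity yields $\Delta_j\le C/(j+1)$. So $a_j$ and $V_j$ tend to zero uniformly.

*Step 2: rejected steps.* Fix $q_0$ with $\max\{\gamma^2,\eta,\mu^p\}<q_0<q$. By (7) and Step 1, a rejected step with large index $j$ satisfies
$$a_{j+1}\le\sqrt{q_0}\,a_j+C\mu^j,\qquad a_j\le C(a_{j+1}+\mu^j). \tag{16}$$
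The second inequality uses $A\succ0$.

Suppose $i$ is large and the steps $i,\dots,j-1$ are all rejected. Then (6) and (16) give $\varphi_l\le Cq_0^{\,l-i}V_i$ for $i\le l\le j$. By (15),
$$V_j\le C_1q_0^{\,j-i}V_i. \tag{17}$$

*Step 3: accepted steps.* At an accepted step $j$, (3) gives $\beta\chi(x^j,\epsilon^j)\le\Delta_j$. By Lemma 1, $a_j\le CV_j$.

Consider a block of $K$ steps $k,\dots,k+K-1$. Let $k'$ and $k''$ be its first and last accepted steps, if there are any. For $k'\le l\le k''$, apply the second inequality in (16) backward from the first accepted step at or after $l$. This gives $a_l\le C_KV_{k'}$, and hence
$$\varphi_l\le C_KV_{k'}^2+C\mu^{pl}.$$
Only $C_K$ depends on $K$. By (15),
$$V_{k''}\le\big(Cq_0^{\,k''-k'}+C_KV_{k'}\big)V_{k'}.$$
Once $k$ exceeds a threshold depending on $K$, we have $C_KV_{k'}\le q_0^K$. So (17) also holds from $k'$ to $k''$, after enlarging $C_1$ independently of $K$.

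Apply (17) on $[k,k']$, on $[k',k'']$ and on $[k''+1,k+K]$, and use $V_{k''+1}\le V_{k''}$. We obtain
$$V_{k+K}\le C_1^3q_0^{K-1}V_k.$$
This bound also holds if the block has no accepted step. Choose $K$ with $C_1^3q_0^{K-1}\le q^K$ and iterate. ∎

### 3.2 Matching lower bounds

**Theorem 4.** *Under Assumption 2, Guard AAIRL1 satisfies $\operatorname{err}_k\ge c\max\{\eta,\mu^p\}^{k/2}$ for all large $k$. If in addition $x^*$ is a global minimizer of (P), then*
$$\boxed{\ \lim_{k\to\infty}\operatorname{err}_k^{1/k}=\max\{\gamma,\ \sqrt\eta,\ \mu^{p/2}\}.\ }$$

*Proof.* *Step 1: the guard accepts a large jump.* Put $\sigma=\max\{\eta,\mu^p\}$. Take the run of Theorem 2 with $\epsilon_i^0=\rho/2$ on $\mathcal A^*$ and $\delta<D<\rho$. With $\Lambda=\lambda|\mathcal A^*|(\rho/2)^p$, it satisfies
$$0\le F(x^j,\epsilon^j)-F^*-\Lambda\mu^{pj}\le C(D^2+\delta)\quad(j\le k+1),$$
$$\chi(x^j,\epsilon^j)\le C\delta\quad(j\le k).$$
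The average $T_j=(J^j)^{-1}\sum_{i\le j}\eta^{j-i}\mu^{pi}$ is at least $\mu^{pj}$ and at least $(1-\eta)\sigma^j$. Thus, for $j\le k$,
$$
\begin{aligned}
E^j-F(x^{j+1},\epsilon^{j+1})-\beta\chi(x^j,\epsilon^j)
&\ge\Lambda\big(T_j-\mu^{p(j+1)}\big)-C(D^2+\delta)\\
&\ge\Lambda(1-\mu^p)(1-\eta)\sigma^k-C(D^2+\delta).
\end{aligned}
$$
Choose $D=c\sigma^{k/2}$ with a small constant $c$, and $\delta<D^2$. The right side is then positive. So every step passes (3), and the guarded run coincides with this one. Hence $\operatorname{err}_{k+1}\ge c\sigma^{k/2}$.

*Step 2: the guard can reject every step.* By Theorem 3 and Step 1, it remains to prove $\liminf\operatorname{err}_k^{1/k}\ge\gamma$ when $\gamma>\eta$. Fix $\eta<\gamma'<\gamma$, and let $\Pi$ project onto the top eigenspace of $A$. By (7), near $x^*$ the reduced map $H(\cdot,0)$ does not increase the distance to $x^*$, and it preserves the cone
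$$\|(I-\Pi)(x-x^*)\|\le\|\Pi(x-x^*)\|.$$
On this cone it multiplies $\|\Pi(x-x^*)\|$ by at least $\gamma'$.

Iterate $H(\cdot,0)$ from a point $x^0\ne x^*$ of the cone. Then $a_j\le a_0$, and $a_j\ge(\gamma')^{j-i}a_i/\sqrt2$ for $i\le j$. If $a_0$ is small enough, then for every $j$,
$$E^j-F^*\le C\sum_{i\le j}\eta^{j-i}a_i^2\le C'a_0a_j<\beta L\|r^j\|_\infty.$$
For any given $k$, these strict inequalities persist for $j\le k$ along the IRL1 run with sufficiently small $\epsilon^0>0$. The right side of (3) is then below the global minimum $F^*$, so every candidate is rejected. Consequently $\operatorname{err}_k\ge(\gamma')^ka_0/2$. Let $\gamma'\uparrow\gamma$. ∎

In Step 1 the windows have full rank, the inequalities are strict, and $x^1$ does not depend on the first test. So for each large $k$, an error of order $\sigma^{k/2}$ occurs on a nonempty open set of starting pairs.

For comparison, IRL1 has $\lim\operatorname{err}_k^{1/k}=\max\{\gamma,\mu\}$. The upper bound follows from (7), and the cone above gives the lower bound $\gamma$. If $\mu>\gamma$, then $\mu^{-k}(x^k-x^*)\to(\mu I-A)^{-1}g_\epsilon$, where
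$$g_\epsilon=\partial_\epsilon r(x^*,0)\,\epsilon^0_{\mathcal I^*}\ne0.$$

## 4 Consequences for the implemented algorithm

The experiments in [3] use $p=1/2$, $\mu=0.9$, $\eta=0.85$ and $m=15$. For a global minimizer with $s\ge15$ and $\gamma\le0.9$, the results above give:

| Algorithm | $\lim\operatorname{err}_k^{1/k}$ | Worst-case iterations per digit |
|---|---|---|
| IRL1 | $0.9$ | $21.9$ |
| AAIRL1 | $1$ | no finite bound |
| Guard AAIRL1 | $0.9^{1/4}\approx0.974$ | $87.4$ |

Li also suggests adding a Tikhonov term $\tau\|R^k\|^2\|\alpha\|^2$ to the squared objective in (2), where $R^k$ is the matrix of residuals. Such a term bounds the coefficients [14]. For well-conditioned problems it restores the rate $\mu$, but no run can improve on that rate. Part (ii) below follows the perturbation argument of [6].

**Proposition 1.** *Let $\tau>0$, and take the unaccelerated step if $R^k=0$. Consider any run of the regularized algorithm, guarded or not, that converges to $x^*$.*

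*(i) $\limsup_k\mu^{-k}\|x^k-x^*\|>0$.*

*(ii) If $\gamma\big(1+\sqrt{\tau(m+1)}\,\mu^{-m}\big)<\mu$, this upper limit is finite.*

*Proof.* The iterates are eventually reduced.

(i) Suppose $x^k-x^*=o(\mu^k)$. Then $r^k$ and $H^k-x^*$ both equal $\mu^k(g_\epsilon+o(1))$. With $t=(\mu^{-m},\dots,\mu^{-1},1)^T$, the weights converge to the unique minimizer $\bar\alpha$ of
$$(t^T\alpha)^2+\tau\|t\|^2\|\alpha\|^2\quad\text{subject to}\quad\textstyle\sum\alpha_j=1.$$
If $t^T\bar\alpha$ were zero, optimality would force equal weights, for which $t^T\bar\alpha>0$. Hence $t^T\bar\alpha\ne0$. Both $H^k$ and $x_{AA}^{k+1}$ are then at distance at least $c\mu^k$ from $x^*$, a contradiction.

(ii) Let $M_k$ be the largest residual norm in the window. Comparison with the weights of the unaccelerated step gives
$$\|\alpha^k\|^2\le1+1/\tau,\qquad \|R^k\alpha^k\|\le\|r^k\|+\sqrt{\tau(m+1)}\,M_k.$$
The unaccelerated weights satisfy the same bounds. By (7), the weights actually used give
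$$r^{k+1}=AR^k\alpha^k+o(M_k)+O(\mu^k).$$
So $u_k=\mu^{-k}\|r^k\|$ eventually satisfies $u_{k+1}\le\theta\max_{k-m\le j\le k}u_j+C$ with $\theta<1$. It is therefore bounded, and Lemma 1 completes the proof. ∎

Theorem 4 is a worst-case statement. Its starting pair depends on $k$ and has very small smoothing entries on the support. It does not describe typical runs with a fixed $\epsilon^0$. We have not proved the matching lower bound for $m>s$, or for the exceptional values of $\mu$ when $m$ is even.
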